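# Lower Bounds for Rank Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subbotin (2008) bounded the bootstrap error by nearly $n^{-1/6}$ for the maximum rank correlation estimator, and by nearly $n^{-1/2}$ for pairwise-difference rank estimators. We ask what any other criterion could achieve. We consider U-processes of arbitrary order whose kernel is bounded, does not depend on $n$, and is Fisher consistent when the design, the error distribution and the transformation are unknown. One regressor has a bounded conditional density and the others are bounded. Up to null sets, every such kernel depends on the parameter only through the ordering of the indices in the binary choice model, and only through the ordering of their pairwise differences in the transformation model. Under regularity conditions of Sherman's type, its projections can be smooth only below order two and four, respectively.

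In the binary choice model, the error of the bootstrap distribution is then at least of order $n^{-1/6}$ with probability bounded away from zero. This remains true after studentization by any statistic bounded away from zero and infinity, so the exponent $1/6$ is optimal over the whole class. In the transformation model, the bound is $n^{-5/6}$ for kernels of order at least four that have a smooth third projection and satisfy an absolute continuity condition.

JEL Classifications: C12, C14

Keywords: Rank Estimators, Bootstrap, Lower Bounds, Fisher Consistency, U-Processes

## 1 Introduction

Rank estimators are used to fit a linear index without specifying how the outcome depends on it. Two leading applications are the binary choice model

$$Y=\mathbf 1\{X'\beta_0+\varepsilon>0\} \tag{B}$$

and the transformation model

$$Y=T(X'\beta_0+\varepsilon). \tag{T}$$

In both, $\varepsilon$ is independent of $X$ and has an unknown distribution. The function $T$ is unknown and strictly increasing. The Maximum Rank Correlation estimator (MRC) of A. Han (1987) applies to either model and maximizes

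$$\sum_{i\ne j}\mathbf 1\{Y_i>Y_j\}\mathbf 1\{X_i'\beta>X_j'\beta\}.$$

For (T), Abrevaya (2003) introduced the estimator PDR4, which maximizes

$$\sum_{i,j,k,l\text{ distinct}}\big(\mathbf 1\{Y_i>Y_j\}-\mathbf 1\{Y_k>Y_l\}\big)\mathbf 1\{(X_i-X_j)'\beta>(X_k-X_l)'\beta\},$$

and PDR3, in which $k=j$. None of these criteria contains a tuning parameter.

Sherman (1993) proved that MRC is asymptotically normal. Subbotin (2008) proved that the nonparametric bootstrap is consistent for such estimators, and bounded its error by $O_p(n^{-1/6+\epsilon})$ for MRC, $O_p(n^{-1/2+\epsilon})$ for PDR3 and $O_p(n^{-1/2})$ for PDR4. The gain comes from smoothness. The Hoeffding projections of the three criteria are differentiable in the parameter up to order one, two and three, respectively.

This pattern suggests two ways to go further. One could look for a criterion of higher order that brings the accuracy of PDR to binary outcomes. In model (T), one could compare five or more observations at a time and hope to make still more projections smooth. We show that neither is possible, under the conditions of Section 2, for bounded Fisher consistent kernels that do not depend on $n$.

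The reason is that Fisher consistency by itself forces a rank structure (Theorem 1). Whatever its order, the kernel is a step function of the parameter, up to null sets. In (B) it can jump only where MRC does, and in (T) only where MRC, PDR3 or PDR4 does. If the population criterion has a nonsingular Hessian, these jumps survive in the projection of order two in (B), and of order at most four in (T) (Theorem 2).

Theorem 3 converts this into lower bounds on the error of the bootstrap distribution. In (B) the bound is $n^{-1/6}$, which matches Subbotin's exponent. In (T), under a further smoothness and absolute continuity assumption, it is $n^{-1/2}$ for kernels of order three and $n^{-5/6}$ for all higher orders. The bounds allow studentization by a statistic bounded away from zero and infinity. They therefore exclude the rate $n^{-1}$ that the studentized bootstrap attains for smooth functions of means (Hall (1992)).

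Later work on maximizers of U-processes includes Bahadur-type upper bounds in growing dimension (Fan et al. (2020)) and consistency of exchangeably weighted bootstraps (Q. Han (2021)). Abrevaya and Huang (2005) studied the failure of the bootstrap under the cube-root asymptotics of Kim and Pollard (1990). Here the bootstrap is consistent, and the cube-root scale appears only in a remainder. Liu et al. (2026) obtain smooth criteria for binary choice by restricting the distribution of the regressors, and Theorem 1 shows that some restriction is necessary. The nearest impossibility results known to us are those of Casalaina-Martin et al. (2017), who bound the number of observations that a consistent loss function must use on a finite sample space. We know of no earlier description of the consistent criteria for (B) or (T), or of a bootstrap lower bound that covers such a class.

Section 2 states the results and Section 3 concludes. The proofs are in the Appendix.

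## 2 Theory of Fisher Consistent Criteria

### 2.1 The Class of Criteria and the Representation Theorem

Write $Z=(X,Y)$ and $X=(\tilde X,X^{d+1})\in\mathbb R^d\times\mathbb R$. Normalize $\beta=(\theta',1)'$ with $\theta\in\Theta$. The indices of $m$ observations form the vector $v(\theta)$ with components

$$v_i(\theta)=\tilde x_i'\theta+x_i^{d+1}.$$

Let $\nu$ be counting measure on $\{0,1\}$ in (B) and Lebesgue measure in (T). Let $q(y|v)$ be the $\nu$-density of the outcome given the index.

The data are i.i.d. from a distribution $P$ with parameter $\theta_0$, regressor distribution $\mu$ and error density $\phi_0$. In (T) we take the true transformation to be the identity, since a fixed transformation can be absorbed into the kernel.

**Assumption 1** *(a) $\Theta$ is compact and convex, and $\theta_0$ lies in its interior $\Theta^\circ$.*

*(b) Under $\mu$, the vector $\tilde X$ is bounded and $X^{d+1}$ has a uniformly bounded density given $\tilde X$.*

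*(c) $\phi_0$ is positive and twice continuously differentiable, and $\phi_0'$ and $\phi_0''$ are integrable.*

Components of $\tilde X$ may be discrete. Call $T$ *admissible* if it is an increasing $C^\infty$ diffeomorphism of $\mathbb R$ that equals the identity outside a compact set. Let $\mathcal P$ consist of the distributions in the model with

- any parameter in $\Theta^\circ$;
- any design $p\,d\mu$, where $p$ is bounded and bounded away from zero;
- any error density proportional to $\phi_0+\chi$, where $0\le\chi\in C_c^\infty$;
- in (T), any admissible transformation.

A *kernel* is a bounded, jointly measurable function $h_\theta(z_1,\dots,z_m)$, $m\ge2$, that is symmetric in the $z_i$. It is *valid* if, for every $P'\in\mathcal P$, the parameter of $P'$ is one of the maximizers of $(P')^mh_\theta$. A kernel that is Fisher consistent in the full semiparametric model is valid. The symmetrized kernel of MRC is valid in both models, and those of PDR3 and PDR4 are valid in (T).

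In (B), let $\mathcal L$ be the set of linear forms $v_i-v_j$. In (T), let it be the set of forms

$$v_i-v_j,\qquad v_i-2v_j+v_k,\qquad v_i-v_j-v_k+v_l .$$

Subscripts within a form are distinct, and $\ell$ is identified with $-\ell$. Let $I(\ell)$ be the set of subscripts in $\ell$. Its largest size is

$$s=2\ \text{ in (B)},\qquad s=\min(m,4)\ \text{ in (T)}. \tag{1}$$

For fixed $x=(x_1,\dots,x_m)$, the *wall* of $\ell$ is the set $\{\theta:\ell(v(\theta))=0\}$. The walls cut $\Theta^\circ$ into finitely many open convex *cells*.

**Theorem 1** *Let Assumption 1 hold and let $h$ be valid. Then for $\mu^m$-almost every $x$:*

*(a) On each cell, $h_\theta(x,y)$ agrees for almost every $(\theta,y)$ with a function of $y=(y_1,\dots,y_m)$ alone.*

*(b) Let $\theta^*\in\Theta^\circ$ lie on the wall of exactly one form $\ell$, and let $J(y)$ be the difference between the functions attached to the two adjacent cells. Then*

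$$\int J(y)\prod_{i\in I(\ell)}q\big(y_i|v_i(\theta^*)\big)\,\nu(dy_i)=0 \tag{2}$$

*for almost all values of the remaining $y_i$, where $q$ is the conditional density under $P$.*

No regularity in $\theta$ is assumed. In particular, a valid kernel that is continuous in $\theta$ is almost surely constant in $\theta$. Thus no continuous kernel of any order identifies the parameter throughout $\mathcal P$.

In (T) the theorem rests on a completeness property (Lemmas 4 and 5). Suppose that the differences $v_i-v_j$, $i\neq j$, are all distinct. Then no nonzero bounded function of $Y_1,\dots,Y_m$ has mean zero for every transformation and every error density. When $v_i-v_j=v_k-v_l$, Abrevaya's contrast $\mathbf 1\{Y_i>Y_j\}-\mathbf 1\{Y_k>Y_l\}$ is such a function.

### 2.2 Smoothness of the Projections

Theorem 1 says nothing about null sets of parameter values. The next assumption excludes spikes placed on such sets. It holds for all the kernels in Section 1.

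**Assumption 2** *For $P^m$-almost every $z$, the function $\theta\mapsto h_\theta(z)$ is constant on every open ball on which it is almost everywhere constant, apart from its values on the walls.*

Together with Theorem 1, it makes $h_\theta(z)$ constant on each cell for almost every $z$.

Let $f^{(j)}_\theta=P^{m-j}h_\theta$ be the function of $j$ arguments obtained by integrating out the others, and put $\tau_\theta=f^{(1)}_\theta$. Call $f=f^{(j)}$ *smooth* if it is twice differentiable in $\theta$ on a fixed ball around $\theta_0$ and, for some $L\in L^2(P^j)$,

$$\|\partial f_{\theta_0}\|\le L,\qquad \|\partial^2f_{\theta_0}\|\le L,\qquad\|\partial^2f_\theta-\partial^2f_{\theta_0}\|\le L\|\theta-\theta_0\| .$$

**Assumption 3** *(a) $P^mh_\theta$ is continuous, with unique maximizer $\theta_0$.*

*(b) The class $\{h_\theta\}$ is Euclidean for a constant envelope (see Section 4.1.3).*

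*(c) $\tau$ is smooth, and $A=-P\,\partial^2\tau_{\theta_0}$ is positive definite.*

For bounded kernels, these conditions are among the hypotheses of Subbotin's Theorem 4. They are imposed only at $P$.

**Theorem 2** *Let Assumptions 1–3 hold, let $h$ be valid, and define $s$ by (1). There are $c,C>0$ such that, for all $\theta_1,\theta_2$ in a neighborhood of $\theta_0$,*

$$c\|\theta_1-\theta_2\|\le P^s\Big[\big(f^{(s)}_{\theta_1}-f^{(s)}_{\theta_2}\big)^2\Big]\le C\|\theta_1-\theta_2\| . \tag{3}$$

*Consequently $f^{(j)}$ is not smooth for any $j\ge s$.*

Subbotin verified the lower bound for MRC in his inequality (15). Theorem 2 shows that in (B) it is a property of the model. His Assumption 8, which produces the faster rates, fails there for every kernel covered by the theorem. In (T) it cannot hold beyond the third projection, so no such kernel has more smooth projections than PDR4.

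### 2.3 Rates of Convergence of the Bootstrap

Let $G_n(\theta)=U_n^{(m)}h_\theta$ be the average of $h_\theta$ over all $m$-tuples of distinct observations. Let $\theta_n$ be a symmetric measurable function of the sample such that

$$G_n(\theta_n)\ge\sup_{\theta\in\Theta}G_n(\theta)-o_p(n^{-2s/3}). \tag{4}$$

Its influence function is $\psi=mA^{-1}\partial\tau_{\theta_0}$. The following condition is empty in (B).

**Assumption 4** *If $s\ge3$, then $f^{(s-1)}$ is smooth, and some convolution power of the distribution of $\psi(Z)$ has a nonzero absolutely continuous component.*

The first part selects kernels with as many smooth projections as Theorem 2 allows. Subbotin (2008, Section 2.3) gives primitive conditions under which PDR3 and PDR4 satisfy it. The second part holds whenever $\psi(x,y)$ is continuously differentiable in $y$. This is the case for both PDR estimators when the conditional density of $X^{d+1}$ is continuous (Remark 7).

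Let $\hat\theta_n$ and $\hat\sigma_{n,1},\dots,\hat\sigma_{n,d}$ be measurable functions of a nonparametric bootstrap sample of size $n$. We require that

$$n^{1/2}(\hat\theta_n-\theta_0)=O_p(1)\ \text{ unconditionally},\qquad 0<\sigma_-\le\hat\sigma_{n,j}\le\sigma_+<\infty, \tag{5}$$

with constants $\sigma_\pm$. The first condition holds whenever the bootstrap is consistent. The choice $\hat\sigma_{n,j}=1$ gives the unstudentized bootstrap. For nonrandom distribution functions $F_{n,j}$, define

$$\mathcal E_n=\max_{j\le d}\ \sup_w\left|\hat P\left\{\frac{n^{1/2}(\hat\theta_{n,j}-\theta_{n,j})}{\hat\sigma_{n,j}}\le w\right\}-F_{n,j}(w)\right|,$$

where $\hat P$ is probability given the sample. The main case is that $F_{n,j}$ is the true distribution function of the corresponding sample statistic.

**Theorem 3** *Let Assumptions 1–4 and conditions (4) and (5) hold, and let $h$ be valid. For any choice of the $F_{n,j}$ there is $c>0$ such that, for all large $n$,*

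$$P\{\mathcal E_n\ge c\,n^{1/2-s/3}\}\ge c .$$

The resulting rates are as follows.

| Model | Order of the kernel | Example | Lower bound |
|---|---|---|---|
| (B) | any $m\ge2$ | MRC | $n^{-1/6}$ |
| (T) | $m=2$ | MRC | $n^{-1/6}$ |
| (T) | $m=3$ | PDR3 | $n^{-1/2}$ |
| (T) | any $m\ge4$ | PDR4 | $n^{-5/6}$ |

Half-spaces are convex, so the bounds also apply to the distance over convex sets that Subbotin uses. When his upper bound for MRC applies as well, it is sharp up to the factor $n^{\epsilon}$. In (B), no other kernel or studentization covered by Theorem 3 has a better exponent.

## 3 Conclusion

In the binary choice and transformation models, a bounded U-process criterion that is free of tuning parameters and Fisher consistent on $\mathcal P$ must be a rank criterion. Under Assumptions 1–3, MRC in the first model and PDR4 in the second have as many smooth projections as such a criterion can have. The first nonsmooth projection limits the accuracy of the bootstrap as described in Theorem 3.

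The lower bounds concern the conditional bootstrap distribution. They make no claim about the normal approximation or about coverage probabilities, and they do not cover kernels that change with $n$. We have not shown that the rate $n^{-5/6}$ is attained.

## 4 Appendix

Section 4.1 collects the tools, and Section 4.2 proves Theorems 1–3. Constants $c,C>0$ may change from line to line.

### 4.1 Main Tools of Proof

#### 4.1.1 Unbiased Estimators of Zero

For $v\in\mathbb R^m$, let $Y_1,\dots,Y_m$ be independent outcomes with indices $v_1,\dots,v_m$. Let $\mathcal N(v)$ be the set of bounded measurable $J$ such that $EJ(Y_1,\dots,Y_m)=0$ for every error density and, in (T), every admissible $T$. By approximation in $L^1$, it is enough to check densities in $C_c^\infty$.

In (T) we describe $\mathcal N(v)$ by polarization, as Halmos (1946) did for identically distributed observations. For an $m\times m$ matrix $y$, put

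$$\operatorname{per}J(y)=\sum_{\pi}J(y_{1\pi(1)},\dots,y_{m\pi(m)}),$$

where $\pi$ runs over all permutations.

Write $v\oplus e$ for the matrix $(v_i+e_j)$. Call $e\in\mathbb R^m$ *generic* if entries in different columns of $v\oplus e$ are different. Let $\mathcal Y(v)$ be the set of matrices whose entries are ordered, ties included, like those of $v\oplus e$ for some generic $e$. It is open in the linear space $\mathcal M(v)$ of matrices whose rows $i$ and $i'$ agree whenever $v_i=v_{i'}$.

Each map $y\mapsto(y_{i\pi(i)})_i$ takes $\mathcal M(v)$ onto $\mathbb R^m$. Hence $\operatorname{per}$ is well defined on $\mathcal M(v)$ for functions given almost everywhere, and also for Schwartz distributions.

**Lemma 4** *Consider model (T).*

*(a) Let $\theta\mapsto v(\theta)$ be affine, with the same ties at all points of an open set $U$. Let $g$ be a Schwartz distribution on $U\times\mathbb R^m$ such that*

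$$\Big\langle g,\ \varphi(\theta)\prod_iq(y_i|v_i(\theta))\Big\rangle=0$$

*for all $\varphi\in C_c^\infty(U)$, all error densities in $C_c^\infty$ and all admissible $T$. Then $\operatorname{per}g$ vanishes near every point $(\theta^*,y^*)$ with $\theta^*\in U$ and $y^*\in\mathcal Y(v(\theta^*))$.*

*(b) A bounded measurable $J$ belongs to $\mathcal N(v)$ if and only if $\operatorname{per}J=0$ almost everywhere on $\mathcal Y(v)$.*

**Proof.** (a) Write $q_\phi$ to show the error density. Apply the hypothesis to $\sum_j\lambda_j\phi_j$ and take the coefficient of $\lambda_1\cdots\lambda_m$. This gives

$$\sum_\pi\Big\langle g,\ \varphi(\theta)\prod_iq_{\phi_{\pi(i)}}(\,\cdot\,|v_i(\theta))\Big\rangle=0 . \tag{6}$$

Put $v^*=v(\theta^*)$, and choose a generic $e$ for which $v^*\oplus e$ is ordered like $y^*$. There is $w_0>0$ such that, for each $y\in\mathcal M(v^*)$ near $y^*$, some admissible $T$ satisfies

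$$T(v_i^*+e_j+w)=y_{ij}+w\qquad\text{for all } i,j \text{ and } |w|\le w_0 .$$

Take $\phi_j=\chi(\cdot-e_j)$, where $\chi$ is a smooth density supported in $[-w_0/2,w_0/2]$. For $\theta$ near $\theta^*$,

$$q_{\phi_j}(w|v_i(\theta))=\chi\big(w-y_{ij}-v_i(\theta)+v_i^*\big).$$

Insert this in (6) and let $\chi$ tend to a point mass at zero. It follows that $\operatorname{per}g$, composed with the map

$$(\theta,y)\mapsto\big(\theta,(y_{ij}+v_i(\theta)-v_i^*)\big),$$

vanishes near $(\theta^*,y^*)$. This map is a diffeomorphism that fixes $(\theta^*,y^*)$, which proves (a).

(b) Necessity is part (a) with constant $v$ and $g=J$. For sufficiency, fix an admissible $T$ and a generic $e^*$. If $e$ is near $e^*$ and $w\in\mathcal M(v)$ is small, then $T(v\oplus e)+w\in\mathcal Y(v)$, where $T$ acts entrywise. By Fubini's theorem, for almost every small $w$,

$$\operatorname{per}J\big(T(v\oplus e)+w\big)=0\quad\text{for almost every } e \text{ near } e^*.$$

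Let $w\to0$ and use the continuity of translations in $L^1_{\rm loc}$. Then $\operatorname{per}J(T(v\oplus e))=0$ for almost every $e$. Integration against $\prod_j\phi(e_j)$ gives $m!\,EJ=0$. ∎

The next lemma removes one observation at a time.

**Lemma 5** *In either model, let $m\ge2$ and $v'=(v_1,\dots,v_{m-1})$. Suppose that $\ell(v)\ne0$ for every $\ell\in\mathcal L$ with $m\in I(\ell)$. If $J\in\mathcal N(v)$, then $J(\cdot,t)\in\mathcal N(v')$ for $\nu$-almost every $t$.*

**Proof.** Write $Y'=(Y_1,\dots,Y_{m-1})$.

In (B), $v_m$ differs from the other indices. Take an error density that is positive near $-v_m$, and move a little mass across this point within a short interval. Only the distribution of $Y_m$ changes. Hence $EJ(Y',0)=EJ(Y',1)$, and both equal $EJ=0$. Other densities follow by approximation.

In (T), the hypothesis says that

$$v_m\ne v_i+v_a-v_c\quad\text{and}\quad2v_m\ne v_i+v_a\qquad\text{for all }i,a,c<m . \tag{7}$$

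For $y'\in\mathcal Y(v')$, put $K(y',t)=\operatorname{per}[J(\cdot,t)](y')$. If $y'$ is the upper left block of $y$, then

$$\operatorname{per}J(y)=K(y',y_{mm})+\text{terms that do not involve }y_{mm}. \tag{8}$$

We show that $\partial K/\partial t=0$, in the distributional sense, near an arbitrary point $(y',t)$ of $\mathcal Y(v')\times\mathbb R$.

Choose $e_1,\dots,e_{m-1}$ that produce the ordering of $y'$. After a small perturbation, no difference of two of them has the form $v_i+v_a-v_c-v_{c'}$ with subscripts in $\{1,\dots,m\}$. There are two cases.

If $t$ is not an entry of $y'$, choose $e_m$ so that $e$ is generic and $v_m+e_m$ has the same position among the entries of the upper left block of $v\oplus e$ as $t$ has among those of $y'$.

If $t=y'_{aj_0}$, put $e_m=v_a+e_{j_0}-v_m$. A tie $v_i+e_m=v_c+e_j$ with $j<m$ means that

$$e_j-e_{j_0}=v_i+v_a-v_m-v_c .$$

This forces $j=j_0$ and $v_i+v_a=v_m+v_c$. By (7), $i=m$, and then $v_c=v_a$. So the intended tie is the only one between different columns. Moving $e_m$ slightly up or down breaks it in either direction and preserves all other inequalities.

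In both cases, let $y^*$ be the image of $v\oplus e$ under an increasing map that sends the upper left block to $y'$ and the $(m,m)$ entry to $t$. Almost every matrix of $\mathcal M(v)$ near $y^*$ lies in $\mathcal Y(v)$. By Lemma 4(b), $\operatorname{per}J=0$ almost everywhere near $y^*$. Since $v_m$ is not tied with another index, $y_{mm}$ is a free coordinate of $\mathcal M(v)$. Differentiating (8) in it proves the claim.

Therefore $K(y',t)=K(y',t')$ for almost all $(y',t,t')$. By Lemma 4(b),

$$J(\cdot,t)-J(\cdot,t')\in\mathcal N(v')\quad\text{for almost all }(t,t').$$

Fix a $t$ for which this holds for almost every $t'$. For any error density and admissible $T$, integrate $t'$ against the distribution of $Y_m$. This gives $EJ(Y',t)=EJ(Y',Y_m)=0$. ∎

For $m=1$, Lemma 4(b) gives $\mathcal N(v)=\{0\}$. Repeated use of Lemma 5 then shows that, in (T),

$$\mathcal N(v)=\{0\}\quad\text{if }\ell(v)\ne0\text{ for all }\ell\in\mathcal L. \tag{9}$$

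#### 4.1.2 Stability of Bootstrap Expectations

Averaging over resamples smooths a statistic, an effect familiar from bagging (see Buja and Stuetzle (2006)). We need the following quantitative form.

Take two disjoint sets of $k$ observations each, and an independent copy of the sample. For a statistic $H$, let $H^{00}=H$. Let $H^{10}$, $H^{01}$ and $H^{11}$ be its values after the first set, the second set, or both are replaced by their copies. Put

$$\square H=H^{11}-H^{10}-H^{01}+H^{00}.$$

**Lemma 6** *Let $g$ be a function of the bootstrap sample with $|g|\le1$, and let $H$ be its expectation given the data. Then*

$$E(H^{10}-H^{00})^2\le Ck/n,\qquad E(\square H)^2\le C(k/n)^2,$$

*with an absolute constant $C$.*

**Proof.** We have $H=E_\omega g_\omega$, where $g_\omega=g(Z_{\omega_1},\dots,Z_{\omega_n})$ and $\omega$ is uniform on $\{1,\dots,n\}^n$. Let $H_I$ and $g_{\omega,I}$, $I\subset\{1,\dots,n\}$, be the components in the orthogonal decomposition of Efron and Stein (1981).

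The component $g_{\omega,I}$ vanishes unless every element of $I$ occurs in $\omega$. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). This event therefore has probability at most $(1-(1-1/n)^n)^{|I|}\le(3/4)^{|I|}$. By the Cauchy–Schwarz inequality,

$$\sum_{|I|=j}EH_I^2\le(3/4)^j\,E_\omega\sum_{|I|=j}Eg_{\omega,I}^2\le(3/4)^j .$$

Since $H$ is symmetric, $EH_I^2$ depends only on $|I|$. The fraction of $j$-sets that meet the first set is at most $jk/n$. The fraction that meet both sets is at most $(jk/n)^2$. The two expectations in the lemma equal $2\sum EH_I^2$ and $4\sum EH_I^2$, summed over these two families. Summation over $j$ completes the proof. ∎

#### 4.1.3 Known Results

A class of functions is *Euclidean* for an envelope $F$ if, for all probability measures $Q$ and all $0<\epsilon\le1$, it can be covered by $C_1\epsilon^{-C_2}$ balls of radius $\epsilon\|F\|_{L^2(Q)}$ in $L^2(Q)$. We write the Hoeffding decomposition as

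$$U_n^{(m)}h=\sum_{j=0}^m\binom mjU_n^{(j)}\pi_jh,$$

where $\pi_jh$ is degenerate in each of its $j$ arguments. We use the following facts.

**(F1)** For a class of degenerate symmetric kernels of order $j$ that is Euclidean for $F$,
$$E\sup_g|U_n^{(j)}g|\le Cn^{-j/2}(P^jF^2)^{1/2},$$
where $C$ depends only on $j$, $C_1$ and $C_2$ (Arcones and Giné (1993); Subbotin (2008), Lemma 11).

**(F2)** A sum of $N$ i.i.d. bounded vectors in $\mathbb R^d$ with nonsingular covariance falls in any given ball of radius $\rho\ge1$ with probability at most $C\rho^dN^{-d/2}$ (Esseen (1968)).

**(F3)** If, in addition, some convolution power of their distribution has a nonzero absolutely continuous component, the central limit theorem holds in total variation (Bhattacharya and Ranga Rao (1976), Section 19).

**(F4)** If at least $N'$ terms of a finite real sequence exceed $\epsilon$ in absolute value, the sum over a uniformly random subset of the terms falls in any given interval of length $\epsilon$ with probability at most $C/\sqrt{N'}$ (Erdős (1945)).

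### 4.2 Proofs of Theorems in Section 2

#### 4.2.1 The Representation Theorem

We prove Theorem 1. The first step is an envelope argument of the kind used by Milgrom and Segal (2002).

*Step 1: a first-order condition.* Fix a design, an error density and a transformation allowed in $\mathcal P$. Let $Q(\theta,\vartheta)$ be the expectation of $h_\theta$ when the parameter is $\vartheta$. The map $v\mapsto q(\cdot|v)$ is continuously differentiable into $L^1(\nu)$ with a bounded derivative. Hence $Q$ is differentiable in $\vartheta$, with a uniformly bounded gradient $\partial_2Q$.

By validity, $\bar Q(\vartheta)=Q(\vartheta,\vartheta)$ equals $\sup_\theta Q(\theta,\vartheta)$, so it is Lipschitz on $\Theta^\circ$. The function $\bar Q-Q(\vartheta,\cdot)$ has a minimum at $\vartheta$. Thus $\partial\bar Q(\vartheta)=\partial_2Q(\vartheta,\vartheta)$ wherever $\bar Q$ is differentiable, which is almost everywhere.

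Integration by parts against $\varphi\in C_c^\infty(\Theta^\circ)$ gives $\int\Psi(x)\prod_ip(x_i)\,d\mu^m=0$, where

$$\Psi(x)=\iint h_\theta(x,y)\,\partial_\theta\Big[\varphi(\theta)\prod_iq(y_i|v_i(\theta))\Big]\,d\nu^m(y)\,d\theta .$$

The function $\Psi$ is bounded and symmetric. Take $p$ proportional to $1+\sum_j\lambda_jp_j$, where the $p_j$ are indicators, and extract the coefficient of $\lambda_1\cdots\lambda_m$. This shows that $\Psi$ integrates to zero over every rectangle. Hence

$$\Psi(x)=0\quad\text{for }\mu^m\text{-almost every }x. \tag{10}$$

In both models $q$ is linear in the error density. Using $\phi_0+\lambda\chi$ and taking the coefficient of $\lambda^m$ extends (10) to all densities $\chi\in C_c^\infty$.

For each $x$, $\Psi(x)$ is continuous in $(\varphi,\chi,T)$ under $C^1$ convergence, when $\varphi$, $\chi$ and $T-\mathrm{id}$ are supported in fixed compact sets. By separability, a single null set of $x$ serves for all $(\varphi,\chi,T)$. Fix $x$ outside it. By Assumption 1(b), we may also assume that no $\ell(v(\theta))$ vanishes identically in $\theta$.

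*Step 2: part (a).* Let $\theta^*$ lie in a cell, and let $U$ be a small ball around it inside the cell. Cells are convex, so it is enough to show that

$$J_\varphi(y)=\int h_\theta(x,y)\,\partial\varphi(\theta)\,d\theta$$

vanishes almost everywhere for each $\varphi\in C_c^\infty(U)$.

In (B), choose $U$ so that the ranges of the $-v_i(\theta)$ over $U$ have disjoint closures. Use error densities that vanish on these ranges. Then the numbers $p_i=q(1|v_i(\theta))$ do not depend on $\theta\in U$, and the possible vectors $(p_1,\dots,p_m)$ fill an open set. Equation (10) becomes

$$\sum_yJ_\varphi(y)\prod_ip_i^{y_i}(1-p_i)^{1-y_i}=0 .$$

These polynomials are linearly independent, so $J_\varphi=0$.

In (T), choose $U$ so that $\mathcal Y(v(\theta))\supset\mathcal Y(v(\theta^*))$ for all $\theta\in U$. This is possible because there are finitely many orderings, each defined by strict inequalities. By (10), Lemma 4(a) applies to each distributional derivative $g=\partial h/\partial\theta_j$. Hence $\operatorname{per}g=0$ on $U\times\mathcal Y(v(\theta^*))$, and $\operatorname{per}J_\varphi=0$ almost everywhere on $\mathcal Y(v(\theta^*))$. Lemma 4(b) and (9) give $J_\varphi=0$.

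*Step 3: part (b).* Near $\theta^*$, up to the sign of $J$,

$$h_\theta(x,y)=h^-(y)+J(y)\,\mathbf 1\{\ell(v(\theta))>0\}$$

almost everywhere. Insert this in (10) and apply the divergence theorem. The continuous function

$$\theta\mapsto\int J(y)\prod_iq(y_i|v_i(\theta))\,d\nu^m(y)$$

then integrates to zero over the wall against every $\varphi$ supported near $\theta^*$. It therefore vanishes at $\theta^*$, and so $J\in\mathcal N(v(\theta^*))$.

No form other than $\ell$ vanishes at $v(\theta^*)$. Lemma 5 thus removes the coordinates outside $I(\ell)$ one after another, which gives (2). ∎

#### 4.2.2 Smoothness of the Projections

We prove Theorem 2. From now on we place the origin at $\theta_0$. Let $\theta_1\ne\theta_2$ be near zero, and put

$$\Delta=\theta_2-\theta_1,\qquad\kappa=\|\Delta\|,\qquad u=\Delta/\kappa .$$

*Step 1: crossing probabilities.* Let $C_\ell$ be the event that the wall of $\ell$ meets the segment $[\theta_1,\theta_2]$. It depends only on the regressors. Given the $\tilde X_i$, it confines $\ell(X_1^{d+1},\dots,X_m^{d+1})$ to an interval of length at most $C\kappa$. By Assumption 1(b),

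$$P(C_\ell\mid Z_j,\ j\ne i)\le C\kappa\quad(i\in I(\ell)),\qquad P(C_\ell\cap C_{\ell'})\le C\kappa^2\quad(\ell\ne\ell'). \tag{11}$$

For the second bound, integrate over two coordinates in which $\ell$ and $\ell'$ are linearly independent. That bound also holds when the two events refer to different segments of length $\kappa$.

By Theorem 1 and Assumption 2, $h_{\theta_2}=h_{\theta_1}$ almost surely outside $\bigcup_\ell C_\ell$. This gives the upper bound in (3). It also gives $|\tau_{\theta_2}-\tau_{\theta_1}|\le C\kappa$ almost surely, so $\partial\tau_0$ and $\psi$ are bounded.

*Step 2: an information identity.* Let $S(z)=\partial_\theta\log q(y|v(\theta))|_{\theta=0}$ be the score under $P$. By Assumption 1, $E[S|X]=0$ and $E[\|S\|\,|X]\le C$.

The product of the conditional densities has a first-order expansion in the parameter with a quadratic remainder in $L^1(\nu^m)$, uniformly in $x$. Also, $h_{\epsilon a}-h_0$ vanishes outside a set of $x$ of probability $O(\epsilon)$. Hence, for the design, error density and transformation of $P$, and for fixed $a,w\in\mathbb R^d$,

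$$
\begin{aligned}
Q(\epsilon a,\epsilon w)-Q(0,\epsilon w)&=P^m(h_{\epsilon a}-h_0)+\epsilon mP[(\tau_{\epsilon a}-\tau_0)S'w]+O(\epsilon^3)\\
&=\epsilon^2\big(-\tfrac12a'Aa+m\,a'P[\partial\tau_0S']w\big)+o(\epsilon^2).
\end{aligned}
$$

The second line uses dominated convergence. By validity, the bracket is maximized at $a=w$. Therefore

$$mP[\partial\tau_0S']=A,\qquad\text{that is,}\qquad P[\psi S']=I_d. \tag{12}$$

In particular, $\Gamma=\operatorname{Var}\psi$ is nonsingular.

*Step 3: the contribution of each wall.* Put $\dot h=h_{\theta_2}-h_{\theta_1}$. By (12) and dominated convergence, as $\theta_1,\theta_2\to0$,

$$P^m\Big[\dot h\sum_{i=1}^mu'S(Z_i)\Big]=\kappa\,u'Au+o(\kappa). \tag{13}$$

By (11), regressor values for which two walls meet the segment contribute $O(\kappa^2)$ to the left side.

Suppose that only $C_\ell$ occurs. Then almost surely $\dot h=\pm J$, where $J$ is the jump at the crossing point $\theta^*$. By (2), the integral of $J$ over the $y_j$, $j\in I(\ell)$, vanishes at the indices $v(\theta^*)$. At the true indices $v(0)$ it is therefore $O(\|\theta^*\|)$, uniformly in the other variables. So the terms in (13) with $i\notin I(\ell)$ contribute $o(\kappa)$, and

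$$\sum_\ell P^m\Big[\dot h\,\mathbf 1_{C_\ell}\sum_{i\in I(\ell)}u'S(Z_i)\Big]=\kappa\,u'Au+o(\kappa).$$

Replace $S$ by $\bar S=S\,\mathbf 1\{\|S\|\le K_0\}$. Apply the first bound in (11) to a subscript of $I(\ell)$ other than $i$. It shows that the left side changes by at most $C\kappa P\|S-\bar S\|$. Fix $K_0$ large, and define the bounded symmetric functions

$$t^{(j)}(z_1,\dots,z_j)=\sum_{\ell:\,I(\ell)=\{1,\dots,j\}}\mathbf 1_{C_\ell}\sum_{i=1}^ju'\bar S(z_i).$$

By symmetry of $h$, for $\theta_1,\theta_2$ close enough to zero,

$$\sum_{j=2}^s\binom mjP^j\Big[\big(f^{(j)}_{\theta_2}-f^{(j)}_{\theta_1}\big)t^{(j)}\Big]\ge c\kappa . \tag{14}$$

By (11), $\|t^{(j)}\|_2\le C\kappa^{1/2}$. By Jensen's inequality, $\|f^{(j)}_{\theta_2}-f^{(j)}_{\theta_1}\|_2$ is nondecreasing in $j$. The Cauchy–Schwarz inequality applied to (14) now gives the lower bound in (3).

A smooth $f^{(j)}$ is Lipschitz in $\theta$ as a map into $L^2$. For $j\ge s$, this contradicts (3). ∎

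**Remark 7** In (T), suppose that $\psi(x,y)$ is continuously differentiable in $y$. If $a'\partial_y\psi=0$ almost surely for some $a\ne0$, then $a'\psi$ depends on $x$ alone and is uncorrelated with $S$. This contradicts (12). Hence $\partial_y\psi(Z_1),\dots,\partial_y\psi(Z_d)$ are linearly independent with positive probability. By the inverse function theorem, the distribution of $\sum_{i\le d}\psi(Z_i)$ has a nonzero absolutely continuous component.

For PDR3 and PDR4, the part of $\tau_\theta(x,y)$ that depends on $y$ is a combination of terms

$$\int F_0(y-v_2(0))\,r_\theta(x,x_2)\,d\mu(x_2).$$

Here $F_0$ is the error distribution function. The factor $r_\theta$ is the conditional probability that a form involving a third observation has a given sign. If the conditional density of $X^{d+1}$ is continuous, $r_\theta$ has a bounded continuous derivative in $\theta$. Then $\psi$ is continuously differentiable in $y$.

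#### 4.2.3 The Lower Bound for the Bootstrap

We prove Theorem 3. Put $\delta=n^{-s/3}$, so that the claimed rate is $n^{1/2}\delta$. If the theorem fails, then

$$\mathcal E_n=o_p(n^{1/2}\delta) \tag{15}$$

along a subsequence, to which we pass. Write $G_n=M+\zeta$, where $M$ collects the Hoeffding terms of order less than $s$. We will show that (15) makes $\zeta$ nearly flat on the scale $\delta$ around $\theta_n$, and that (14) rules this out.

By Theorem 2, Assumptions 1–4 of Subbotin (2008) hold. His Theorem 1, a version of Sherman's, gives $\theta_n=O_p(n^{-1/2})$.

*Step 1: blocks and a Gaussian coupling.* Let $k=\lceil\omega_n\max(1,n^2\delta^2)\rceil$, where $\omega_n\to\infty$ and $\omega_n\le\log n$. For $s=2,3,4$,

$$\delta=o(k^{1/2}/n),\qquad kn^{-3/2}=o(\delta). \tag{16}$$

Split $\{1,\dots,n\}$ into $b=2m+1$ blocks $B_j$ of nearly equal size. Choose $D_j\subset B_j$ of size $k$, and put $D=\bigcup_jD_j$.

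If $\omega_n$ grows slowly enough, there are vectors $\xi_j\sim N(0,kn^{-2}\Gamma)$ such that

$$n^{-1}\sum_{i\in D_j}\psi(Z_i)=\xi_j+o_p(\delta). \tag{17}$$

Each $\xi_j$ is built from the observations in $D_j$ and its own independent randomization. For $s\ge3$, (17) follows from (F3) and a maximal coupling. For $s=2$, the central limit theorem and Strassen's (1965) coupling give an error $o_p(k^{1/2}/n)$, uniformly over $k\ge n^{2/3}$. Since $k^{1/2}/n\sim\omega_n^{1/2}\delta$, a slowly growing $\omega_n$ suffices.

*Step 2: the smooth part.* Since $f^{(s-1)}$ is smooth, so are the lower projections. Hence

$$\partial M(0)=An^{-1}\sum_i\psi(Z_i)+O_p(n^{-1}),\qquad\partial^2M(\theta)=-A+O_p(n^{-1/2}+\|\theta\|),$$

uniformly near zero. With probability tending to one, $M$ has a unique maximizer $\eta$ on the ball $\|\theta\|\le n^{-1/3}$, and it is interior. Set $\eta=0$ otherwise. Uniformly over $\|\theta\|=O(n^{-1/2})$,

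$$M(\theta)-M(\eta)=-\tfrac12(\theta-\eta)'(A+o_p(1))(\theta-\eta). \tag{18}$$

Let $D'$ be any set of $O(k)$ subscripts. Define $\eta_{D'}$ like $\eta$, after deleting from $M$ all summands that involve $D'$. At zero, the deleted summands have gradient

$$An^{-1}\sum_{i\in D'}\psi(Z_i)+O_p(k^{1/2}n^{-3/2}).$$

Their Hessian is uniformly $O_p(k/n)$. The first-order conditions for $\eta_{D'}$ and $\eta$ therefore give

$$\eta_{D'}=n^{-1}\sum_{i\notin D'}\psi(Z_i)+O_p(n^{-1}),\qquad\eta=\eta_{D'}+n^{-1}\sum_{i\in D'}\psi(Z_i)+O_p(kn^{-3/2}). \tag{19}$$

The last remainder is $o_p(\delta)$ by (16).

*Step 3: evaluation at a random point.* Let $\mathcal F$ be generated by the observations outside $D$ and by an independent copy of the sample. Put $\lambda=n^{-1}\sum_{i\notin D}\psi(Z_i)$. Consider any random point of the form

$$\alpha=\gamma+\sum_{j=1}^b\xi_j,\qquad\gamma\ \text{ $\mathcal F$-measurable},\qquad\gamma-\lambda=O_p(k^{1/2}/n). \tag{20}$$

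Let $\Omega_K$ be the event that $\|\alpha\|\le Kn^{-1/2}$ and that $\|\gamma-\lambda\|$ and all the $\|\xi_j\|$ are at most $Kk^{1/2}/n$. Its probability is close to one for large $K$, uniformly in large $n$.

We claim that, if a nonnegative process $\Xi(a)$ depends only on the observations outside one block $B_j$, then

$$E\big[\mathbf 1_{\Omega_K}\Xi(\alpha)\big]\le C_K\sup_{\|a\|\le Kn^{-1/2}}E\,\Xi(a). \tag{21}$$

The vector $\xi_j$ is independent of $\Xi$, $\gamma$, $\lambda$ and the other $\xi_i$, taken jointly. Its density is at most $C(n/k^{1/2})^d$. Integrating it out bounds the left side of (21) by

$$C(n/k^{1/2})^d\int_{\|a\|\le Kn^{-1/2}}E\Big[\Xi(a)\,\mathbf 1\big\{\|a-\lambda\|\le(b+1)Kk^{1/2}/n\big\}\Big]\,da .$$

Given the observations outside $B_j$, the indicator has mean at most $C_K(k/n)^{d/2}$. This is (F2) applied to the observations in $B_j\setminus D_j$, and (21) follows.

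We apply (21) through inclusion–exclusion. Let $\Sigma$ be a sum whose terms each involve at most $2m$ observations, so that each term avoids some block. For a nonempty set $\mathcal B$ of blocks, let $\Sigma_{\mathcal B}$ retain the terms that avoid all blocks in $\mathcal B$. Then

$$\Sigma=\sum_{\mathcal B\ne\emptyset}(-1)^{|\mathcal B|+1}\Sigma_{\mathcal B}, \tag{22}$$

and (21) applies to nonnegative functionals of each $\Sigma_{\mathcal B}$.

*Step 4: the size of the remainder.* For a ball of radius $\rho$ around $a$ contained in $\Theta^\circ$,

$$E\sup_{\|\theta-a\|\le\rho}|\zeta_{\mathcal B}(\theta)-\zeta_{\mathcal B}(a)|\le Cn^{-s/2}\rho^{1/2}=C\delta^{3/2}\rho^{1/2}. \tag{23}$$

To see this, let $O$ be the set of $z$ for which some wall meets the ball. As in (11), $P^m(O)\le C\rho$. Outside a null set, all the differences $h_\theta-h_a$ vanish off $O$.

Apply Assumption 3(b) to measures conditioned on $O$. The class $\{(h_\theta-h_a)\mathbf 1_O\}$ is then Euclidean for $C\mathbf 1_O$, with constants free of $a$ and $\rho$. By Jensen's inequality, its image under $P^{m-i}$ is Euclidean for $C(P^{m-i}\mathbf 1_O)^{1/2}$. Its image under $\pi_j$ is therefore Euclidean for an envelope with $L^2$ norm at most $C\rho^{1/2}$. Now (F1), applied to the observations outside $\mathcal B$ for each $j\ge s$, gives (23).

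Summing (23) over the radii $2^i\delta$ shows that

$$\Xi(a)=\sup_{\|\theta-a\|\le n^{-1/3}}\frac{|\zeta_{\mathcal B}(\theta)-\zeta_{\mathcal B}(a)|}{\delta^2+\delta\|\theta-a\|}$$

has bounded expectation. Take $\gamma=\eta_D$ in (20). Then $\alpha=\eta+o_p(\delta)$ by (17) and (19). By (21) and (22),

$$|\zeta(\theta_n)-\zeta(\alpha)|\le O_p(1)\big(\delta^2+\delta\|\theta_n-\alpha\|\big).$$

Combine this with (18) and with $G_n(\theta_n)\ge G_n(\alpha)-o_p(\delta^2)$. For $R=(\theta_n-\eta)/\delta$ we obtain $\|R\|^2\le O_p(1)(1+\|R\|)$. Hence

$$R=O_p(1). \tag{24}$$

*Step 5: bootstrap accuracy makes mixed differences small.* Fix a coordinate $j$, let $\Phi$ be the standard normal distribution function, and put

$$H(w)=\hat E\,\Phi\Big(\frac{n^{1/2}\hat\theta_{n,j}-w}{\hat\sigma_{n,j}}\Big),\qquad w_n=n^{1/2}\theta_{n,j}.$$

Integration by parts gives

$$\Big|H(w_n)-\int\Phi\,dF_{n,j}\Big|\le\mathcal E_n. \tag{25}$$

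By (5), each $w$-derivative of the integrand in $H$ is bounded by a constant. Also $H'<0$, and $1/|H'|$ is $O_p(1)$ uniformly on compact sets.

Use the notation of Lemma 6 for two disjoint sets of $bk$ observations. Apply the lemma to $H(w)$, $H'(w)$ and $H''(w)$, integrate over a compact interval, and use the bound $\sup g^2\le C\int(g^2+g'^2)$. For each $\iota\in\{00,10,01,11\}$, uniformly on compact sets,

$$|H^{\iota}-H|+|(H^{\iota})'-H'|=O_p\big((k/n)^{1/2}\big),\qquad\square H=O_p(k/n).$$

All four samples have distribution $P^n$. By (15) and (25), the four numbers $H^\iota(w_n^\iota)$ agree up to $o_p(n^{1/2}\delta)$. Since $n^{1/2}\delta=o((k/n)^{1/2})$, the mean value theorem first gives $w_n^\iota-w_n=O_p((k/n)^{1/2})$. Taylor's formula then gives

$$H^\iota(w_n^\iota)=H^\iota(w_n)+H'(w_n)(w_n^\iota-w_n)+O_p(k/n).$$

Take the alternating sum over $\iota$. Because $k/n=o(n^{1/2}\delta)$, we obtain $\square w_n=o_p(n^{1/2}\delta)$. This holds for every coordinate, so $\square\theta_n=o_p(\delta)$.

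By (19), with $D'$ the union of the two sets, also $\square\eta=o_p(\delta)$. Thus

$$\square R=o_p(1). \tag{26}$$

*Step 6: first differences are small.* Let $R'$ be $R$ computed after the observations in $D$ are replaced by their independent copies. We claim that

$$R'-R=o_p(1). \tag{27}$$

Fix $N$ disjoint sets of $bk$ observations, the first of which is $D$. For $\mathcal S\subset\{1,\dots,N\}$, let $R^{\mathcal S}$ be computed after replacing the sets numbered by $\mathcal S$. Put $c_j=R^{\{j\}}-R$. Equation (26) holds with any of these samples as the starting sample. Induction on $|\mathcal S|$ gives

$$R^{\mathcal S}-R=\sum_{j\in\mathcal S}c_j+o_p(1).$$

If (27) fails, then along a further subsequence some coordinate of $c_1$ exceeds $\epsilon$ in absolute value with probability at least $\epsilon$. By symmetry the same holds for each $c_j$. So, with probability at least $\epsilon/2$, it happens for at least $\epsilon N/2$ values of $j$.

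By (24), choose $K$ such that $P\{\|R\|>K\}\le\epsilon/16$. Let $\mathcal S$ be uniformly random. Each $R^{\mathcal S}$ has the distribution of $R$, so

$$P\Big\{\Big\|\sum_{j\in\mathcal S}c_j\Big\|>3K\Big\}\le\epsilon/8+o(1).$$

For large fixed $N$, (F4) shows that this probability is at least $\epsilon/4$. The contradiction proves (27).

*Step 7: the nonsmooth part is nearly flat.* From now on take $\gamma=\eta_D+\delta R'$ in (20). This is allowed by (16), (19) and (24). By (17), (19) and (27),

$$\theta_n=\alpha+o_p(\delta),\qquad\alpha-\eta=\delta R'+o_p(\delta).$$

Apply (21)–(23) with a nonrandom radius $\rho=o(\delta)$ that exceeds $\|\theta_n-\alpha\|$ with probability tending to one. This gives $\zeta(\theta_n)-\zeta(\alpha)=o_p(\delta^2)$. Together with (4) and (18),

$$G_n(\alpha)\ge\sup_\theta G_n(\theta)-o_p(\delta^2). \tag{28}$$

Fix a unit vector $u$ and a new number $\epsilon\in(0,1)$. Put

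$$\Delta=\epsilon\delta u,\qquad\kappa=\epsilon\delta,\qquad g_a=\pi_s(h_{a+\Delta}-h_a),$$

and define

$$W(a)=\delta^{-2}\binom ms\binom ns^{-1}\sum_{|I|=s,\ I\cap D=\emptyset}g_a(Z_I).$$

The difference between $\zeta(a+\Delta)-\zeta(a)$ and $\delta^2W(a)$ consists of orthogonal terms that involve $D$ or have order above $s$. Their total variance is at most $C\kappa kn^{-s-1}=o(\delta^4)$. By (21) and (22), this difference is $o_p(\delta^2)$ at $a=\alpha$ and at $a=\alpha-\Delta$.

Put $\Lambda=\|A\|(\|R'\|+1)$. By (18),

$$|M(\alpha\pm\Delta)-M(\alpha)|\le(\epsilon\Lambda+o_p(1))\delta^2 .$$

Comparing $\alpha$ with $\alpha\pm\Delta$ in (28), we obtain

$$W(\alpha)\le\epsilon\Lambda+o_p(1),\qquad W(\alpha-\Delta)\ge-\epsilon\Lambda-o_p(1).$$

The process $W$ and the variable $\Lambda$ are $\mathcal F$-measurable. Given $\mathcal F$, the point $\alpha$ is normal with covariance $bkn^{-2}\Gamma$. By (16), shifting it by a fixed multiple of $\Delta$ changes its conditional distribution by $o(1)$ in total variation. Both inequalities therefore survive such shifts, and for each fixed integer $l$,

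$$|W(\alpha+l\Delta)|\le\epsilon\Lambda+o_p(1). \tag{29}$$

*Step 8: a process correlated with $W$.* Let $t^{(s)}$ be the function in (14) for the segment $[a,a+\Delta]$, and let $t_a=\pi_st^{(s)}$. By (11), $|t_a-t^{(s)}|\le C\kappa$. Uniformly in $a$ near zero,

$$|g_a|+|t_a|\le C,\qquad P^s|g_a|\le C\kappa,\qquad\int|t_a|\,dP(z_i)\le C\kappa\quad(i\le s). \tag{30}$$

Almost surely, no wall meets two collinear segments with disjoint interiors. Hence (11) also gives

$$|P^s[t_at_{a+l\Delta}]|\le C\kappa^2\qquad(l\ne0). \tag{31}$$

For $j<s$, smoothness gives $\|f^{(j)}_{a+\Delta}-f^{(j)}_a\|_2\le C\kappa$. So the terms with $j<s$ in (14) are $O(\kappa^{3/2})$. For the same reason, $g_a$ differs from $f^{(s)}_{a+\Delta}-f^{(s)}_a$ by $O(\kappa)$ in $L^2$. Therefore, for large $n$,

$$P^s[g_at_a]=P^s[g_at^{(s)}]\ge c\kappa.$$

Define $V(a)$ like $W(a)$, with $t_a$ in place of $g_a$. For a fixed integer $N$, put

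$$\Pi(a)=\frac1N\sum_{l=1}^NW(a+l\Delta)V(a+l\Delta).$$

Since $\delta^{-4}n^{-s}\kappa=\epsilon$, orthogonality gives

$$E\,\Pi(a)\ge c_0\epsilon,\qquad E\,V_{\mathcal B}(a)^2\le C\epsilon. \tag{32}$$

We claim also that

$$\operatorname{Var}\Pi_{\mathcal B}(a)\le C\epsilon^2/N+o(1). \tag{33}$$

These bounds are uniform in $a$ near zero, and $c_0$ and $C$ do not depend on $\epsilon$ or $N$.

To prove (33), group the products $g(Z_I)t(Z_{I'})$ in $\Pi_{\mathcal B}$ by $p=|I\cap I'|$. Each product has a coefficient of order $\delta^{-1}n^{-s}$. A group has $O(n^{2s-p})$ terms, with a common kernel $k_p$ that is averaged over $l$. This kernel is degenerate in each of the $2(s-p)$ unshared arguments.

Decompose $k_p$ in the $p$ shared arguments. Let $k_{p,j}$ be $k_p$ with all but $j$ of them integrated out. The component that retains $j$ shared arguments has order $2s-2p+j$, so it contributes a variance of at most

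$$C\delta^{-2}n^{-2s}\cdot n^{2(2s-p)}\cdot n^{-(2s-2p+j)}\|k_{p,j}\|_2^2=C\delta^{-2}n^{-j}\|k_{p,j}\|_2^2 .$$

There are three cases.

- Let $p=0$. The squared norm is an average over $l$ and $l'$ of products $P^s[g_{a+l\Delta}g_{a+l'\Delta}]\,P^s[t_{a+l\Delta}t_{a+l'\Delta}]$. By (30) and (31), it is at most $C\kappa^2/N+C\kappa^3$. The contribution is at most $C\epsilon^2/N+o(1)$.
- Let $0<p<s$. Integrating first over an unshared argument of $t$ gives $\|k_p\|_1\le C\kappa^2$. If $j<p$, then also $|k_{p,j}|\le C\kappa$, so $\|k_{p,j}\|_2^2\le C\kappa^3$. If $j=p$, then $\|k_{p,j}\|_2^2\le C\kappa^2$ and $n^{-j}\to0$. Both contributions are $o(1)$.
- Let $p=s$. The component $j=0$ is the mean. For $0<j<s$ we have $|k_{s,j}|\le C\kappa$, and the contribution is $O(n^{-1})$. For $j=s$ it is at most $C\delta^{-2}n^{-s}\kappa=O(\delta^2)$.

This proves (33).

*Step 9: the contradiction.* Choose $K$ so that $\Omega_K\cap\{\Lambda\le K\}$ has probability at least $0.9$ for large $n$. This choice does not involve $\epsilon$ or $N$. By (21), (22) and (32),

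$$E\Big[\mathbf 1_{\Omega_K}\frac1N\sum_{l=1}^N|V(\alpha+l\Delta)|\Big]\le C_K\epsilon^{1/2}.$$

Together with (29) and Markov's inequality, this gives

$$P\{\Pi(\alpha)\le C_K'\epsilon^{3/2}\}\ge0.8-o(1),$$

where $C_K'$ is free of $\epsilon$ and $N$.

Next apply (21) to $(\Pi_{\mathcal B}(a)-E\,\Pi_{\mathcal B}(a))^2$, and use (22), (32) and (33). For a large fixed $N$, Chebyshev's inequality gives

$$P\{\Pi(\alpha)\ge c_0\epsilon/2\}\ge0.8-o(1).$$

If $\epsilon$ is so small that $C_K'\epsilon^{1/2}<c_0/2$, the last two events are disjoint. This is impossible, so (15) holds along no subsequence, and Theorem 3 is proved. ∎
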